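# Precise Asymptotics and a Sharp Threshold for Hard Parameter Sharing across Many Covariate-Shifted Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-layer linear network trained on $t$ regression tasks in dimension $p$, with one shared feature vector and one learned head per task. The tasks have different covariance matrices, which need not commute. For two tasks and a sufficiently strong signal, Yang et al. (2021) found the limiting risk of the global minimizer. We extend their limit to every number of tasks $2\le t=O(p)$ and determine how much signal it requires.

Let $\Lambda$ be the sum of the squared signal-to-noise ratios of the tasks. For bounded $t$, the known limit and its multi-task analogue hold if and only if $\Lambda/p\to\infty$. For growing $t$, there is a sharp phase transition at $\Lambda=p$, whatever the covariate shift, and we give the exact risk on both sides. Near the transition, tasks of unequal strength are given explicit weights. The training problem is nonconvex and is not an eigenvalue problem. We solve it by matching a Gaussian comparison bound with a construction based on self-avoiding paths.

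## 1 Introduction

How well does a network predict when its feature layer is shared by many datasets with different covariate distributions? For example, suppose that each of $t$ sites collects a regression dataset, and that the signal at any one site is too weak to be useful. Training a shared feature vector combines their evidence. Each site also fits its own head, however, and the heads can adapt to the noise. With two tasks and a strong signal this effect is negligible. With many weak tasks it changes the leading order of the risk, and it can prevent the network from learning at all.

### 1.1 Setup and motivating examples

For $k=1,\dots,t$, we observe $Y_k=X_k\beta+\varepsilon_k$, where $X_k\in\mathbb R^{n_k\times p}$ has rows with covariance $\Sigma_k$ and the noise has variance $\sigma^2$. Let $(\hat u,\hat b)$ be any global minimizer of
$$f(u,b)=\sum_{k=1}^t w_k\|X_kub_k-Y_k\|^2,\qquad u\in\mathbb R^p,\ b\in\mathbb R^t.\tag{1.1}$$
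The hard parameter sharing (HPS) estimator of task $k$ is $\hat\beta_k=\hat b_k\hat u$.

The setup also covers model vectors $\theta_k\beta$ with unknown signs and scales $|\theta_k|\asymp1$: replace $X_k$ by $\theta_kX_k$. In that case the heads have to be learned.

Define the signal-to-noise ratios and their sum of squares by
$$\lambda_k=n_k\,\beta^\top\Sigma_k\beta/\sigma^2,\qquad \Lambda=\sum_k\lambda_k^2 .$$
As an example, take $t=p$ tasks with $n$ samples each, equal weights, and $\lambda_k=2$. Treating the heads as known would predict an average risk of $\sigma^2/n$. We show that the risk is $3.5\,\sigma^2/n$. If instead all $\lambda_k$ equal $0.9$, the learned feature is asymptotically orthogonal to $\beta$.

### 1.2 Summary of results

Our starting point is the covariate shift theorem of Yang et al. (2021, Theorem 3.1 and Corollary 3.2). It gives the risk for $t=2$ when $\|\beta\|^2\ge\sigma^2p^{-1/2+c_0}$, a condition that forces $\hat b_1/\hat b_2\to1$.

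- Theorem 3.1 gives one formula for all $2\le t=O(p)$. It holds whenever $\Lambda/p\to\infty$. If $t\to\infty$, it holds as soon as $\liminf\Lambda/p>1$, which includes a range where the heads are inconsistent.
- Theorem 3.2 gives the risk for $t\to\infty$ at and below the threshold $\Lambda=p$.
- Proposition 3.3 shows that $\Lambda/p\to\infty$ is necessary when $t$ is bounded.

**Scope.** These results are not stronger than those of Yang et al. in every respect. They obtain convergence rates, allow the source sample to be smaller than $p$, and need only finite noise moments. We prove convergence in probability, assume $n_k>p$ for every task, and take the noise to be Gaussian (sub-Gaussian if $\Lambda/p\to\infty$). For growing $t$, we sum the risk over a positive fraction of the tasks. If $\Lambda=O(p)$ and the $\lambda_k$ are unequal, we need the weights (2.1). We do not treat general model shift.

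### 1.3 Related work

**Precise asymptotics under distribution shift.** Yang et al. (2025) analyze the version of (1.1) with fixed heads. Later work covers pooled interpolators (Song et al., 2024), weighted ridge regression under covariate and model shifts (Kovačević et al., 2026), and data mixtures (Wu et al., 2026). These estimators are linear in the labels, and the number of datasets is fixed. Our estimator is the global solution of a nonconvex problem with up to order $p$ heads.

**Shared representations.** Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026) give estimation rates for many tasks, up to constant or logarithmic factors. Yang et al. (2021, Theorem 4.1) and Liu et al. (2026) study learned heads when all tasks have the same design matrix.

**Spiked matrices.** If all the matrices $X_k^\top X_k$ are proportional, (1.1) reduces to weighted PCA. The transition and the risk are then known (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Gavish and Donoho, 2014). So are the weights $\lambda_k/(1+\lambda_k)$ and the corresponding threshold (Hong et al., 2023; Baharav et al., 2025). Under covariate shift, eliminating $b$ leaves a sum of $t$ Rayleigh quotients with different denominators. To our knowledge, its exact behavior for growing $t$ was not known.

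**Proof techniques.** Montanari and Richard (2016) matched a Sudakov–Fernique bound with message passing in nonnegative PCA, and we follow that strategy. Locating an optimizer through a comparison process follows Thrampoulidis et al. (2015). Collins and Yamagishi (2026) use related comparisons for spectral edges. We also use Maurey's sampling argument, self-avoiding polynomials (Ding et al., 2020), and interpolation on Wiener space (Nourdin et al., 2014).

### 1.4 Organization

Section 2 states the assumptions. Section 3 presents the results and examples, and Section 4 concludes. Appendices A–C contain the proofs.

## 2 Preliminaries

### 2.1 Data model

All parameters may depend on $p\to\infty$. We write $x\simeq y$ if $x/y\to1$, in probability when the quantities are random. Estimates indexed by $k$ are uniform in $k$. An event holds w.h.p. if its probability tends to one. For matrices, $A\asymp I$ means that all eigenvalues lie between two positive constants.

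**Assumption 2.1.** Let $\tau>0$ be a small constant.

1. $X_k=Z_k\Sigma_k^{1/2}$, and the eigenvalues of $\Sigma_k$ lie in $[\tau,1/\tau]$. Each $Z_k$ has i.i.d. entries with mean zero, variance one, and $\varphi$-th absolute moment at most $1/\tau$. Here $\varphi>6$, or only $\varphi>4$ if $t$ is bounded.
2. $\varepsilon_k\sim N(0,\sigma^2I)$, all $Z_k$ and $\varepsilon_k$ are independent, and $\beta\ne0$ is deterministic.
3. $2\le t\le p/\tau$, and $(1+\tau)p\le n_k\le n_j/\tau$ for all $j,k$.

### 2.2 Risks and weights

The excess risk of task $k$ is $L_k=\|\Sigma_k^{1/2}(\hat\beta_k-\beta)\|^2$. Fix a deterministic set $\mathcal K$ of at least $\tau t$ target tasks. For bounded $t$, this allows a single target.

Fix also a deterministic $\Sigma_0\asymp I$, and let $\Theta$ be the angle between $\Sigma_0^{1/2}\hat u$ and $\Sigma_0^{1/2}\beta$. On a new task with covariance $\Sigma_0$, the best head on top of $\hat u$ has excess risk $\beta^\top\Sigma_0\beta\,\sin^2\Theta$.

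We use the weights
$$w_k=\frac{\nu_k}{1+\nu_k},\qquad \nu_k=\lambda_k\max\{1,\sqrt{p/\Lambda}\}.\tag{2.1}$$
Both theorems also hold for the **unweighted** objective if $\Lambda/p\to\infty$ or if $\max_k\lambda_k/\min_k\lambda_k\to1$.

### 2.3 Self-consistent equations

For matrices $H_1,\dots,H_t$ and $c\in\mathbb R^t$, write $H(c)=\sum_kc_kH_k$. We use the same notation for other families of matrices.

**Lemma 2.2.** *Suppose that $H_k\asymp I_p$, $A_k\asymp1$, $B_k\asymp B_1>0$, and $\liminf p^{-1}\sum_kB_k^{-1}>1$. For large $p$, the system*
$$1/c_k=A_k+B_k\operatorname{Tr}[H_kH(c)^{-1}]$$
*has a unique positive solution, and $c_k\asymp1$. If a positive vector $c'$ satisfies the system up to factors $1+o(1)$, then $c_k'\simeq c_k$.*

*Proof.* Let $\Psi_k(c)$ be the reciprocal of the right side. The map $\Psi$ is increasing, so its iterates starting from $(1/A_k)_k$ decrease. Each iterate has comparable coordinates and satisfies $\Psi(c)\le c$. Since $\sum_kc_k\operatorname{Tr}[H_kH(c)^{-1}]=p$, this gives
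$$\sum_kc_kA_k/B_k\ge\sum_k1/B_k-p .$$
Thus the iterates stay of order one and converge to a solution.

Now suppose that $e^{-\epsilon}\Psi(c')\le c'\le e^\epsilon\Psi(c')$. At an index attaining $\theta=\max_kc_k'/c_k$, monotonicity gives $1+(\theta-1)c_kA_k\le e^\epsilon$. The minimum ratio satisfies the reverse inequality with $e^{-\epsilon}$. This proves stability and uniqueness. ∎

## 3 Precise asymptotics under covariate shift

### 3.1 Above the threshold

Consider the following equations for $c_1,\dots,c_t>0$:
$$c_k\Big(1+\frac1{\lambda_k}\Big)+\frac{d_k}{n_k}+\frac{d_k}{\lambda_k^2}=1,\qquad d_k=c_kn_k\operatorname{Tr}[\Sigma_kQ],\qquad Q=\Big(\sum_jc_jn_j\Sigma_j\Big)^{-1}.\tag{3.1}$$
The numbers $d_k$ sum to $p$. They describe how the degrees of freedom of the shared layer are divided among the tasks.

**Theorem 3.1 (Excess risk of HPS for any number of tasks).** *Under Assumption 2.1, suppose that either (a) $\Lambda/p\to\infty$, or (b) $t\to\infty$ and $\liminf\Lambda/p>1$. Then (3.1) has a unique positive solution for large $p$, and*
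$$\sum_{k\in\mathcal K}L_k\simeq\sum_{k\in\mathcal K}\frac{\sigma^2}{n_k-d_k}\Big(1+d_k+\frac{3d_k}{\lambda_k}\Big),\qquad \tan^2\Theta\simeq\frac{\sigma^2\operatorname{Tr}[\Sigma_0Q]}{\beta^\top\Sigma_0\beta}.\tag{3.2}$$
*In case (a), the entries of $\varepsilon_k/\sigma$ may be any independent, uniformly sub-Gaussian variables with mean zero and variance one.*

Solvability follows from Lemma 2.2 with $B_k=1/n_k+1/\lambda_k^2$. Indeed, $\sum_k1/B_k\ge(2-o(1))p$ in case (a), and $\sum_k1/B_k\simeq\Lambda$ if $t\to\infty$ and $\Lambda=O(p)$.

To recover the two-task theorem, take $t=2$ in case (a). The terms containing $\lambda_k$ are negligible. With $\alpha_k=c_kn_k/(n_1+n_2)$, the remaining system is equation (3.2) of Yang et al. (2021), and
$$L_2\simeq\frac{\sigma^2}{n_1+n_2}\operatorname{Tr}\big[(\alpha_1M^\top M+\alpha_2)^{-1}\big],\qquad M=\Sigma_1^{1/2}\Sigma_2^{-1/2}.$$
Our signal condition is $\|\beta\|^2\gg\sigma^2\sqrt p/n_2$, with no polynomial slack.

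### 3.2 At and below the threshold

**Theorem 3.2 (Excess risk with a weak signal).** *Under Assumption 2.1, suppose that $t\to\infty$ and $\limsup\Lambda/p\le1$. Then*
$$\sum_{k\in\mathcal K}L_k\simeq\sum_{k\in\mathcal K}\frac{\sigma^2}{n_k}\big(\lambda_k+(1+\nu_k)^2\big),\qquad\cos^2\Theta=o_P\big(\sqrt{t/p}\big).\tag{3.3}$$

If $\Lambda/p$ tends to a constant larger than one, (3.2) gives $\cos^2\Theta\asymp\sqrt{t/p}$. The threshold is therefore sharp. For bounded $t$, no finite value of $\Lambda/p$ is enough.

**Proposition 3.3 (Necessity of the signal condition).** *Under Assumption 2.1, let $t$ be bounded and $\Lambda=O(p)$. For every task $k$ and every $\eta>0$, the unweighted estimator satisfies*
$$\liminf_{p\to\infty}\ \mathbb P\Big(L_k\ge(1-\eta)\frac{\sigma^2p}{n_k-p}\Big)>0 .$$

Thus, with probability bounded below, the network gains almost nothing over ordinary least squares. In contrast, the strong-signal limit $\sigma^2d_k/(n_k-d_k)$ is smaller by a constant factor, since every $d_j$ is of order $p$.

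**Illustrative examples.** Let $t\to\infty$, $n_k=n$ and $\lambda_k=\lambda$. Summing over all tasks gives, for the unweighted network,
$$\frac1t\sum_kL_k\simeq\frac{\sigma^2}{n}\cdot\begin{cases}1+\frac pt\big(1+\frac3\lambda\big)&\text{above the threshold }\lambda=\sqrt{p/t},\\[2pt] \lambda+\big(1+\sqrt{p/t}\big)^2&\text{at or below it.}\end{cases}$$
This is the risk of rank-one PCA. Covariate shift therefore redistributes the risk among equally strong tasks without changing its average.

The redistribution is also limited by the signal. Equation (3.1) gives $d_k<\lambda_k^2$ and $\sum_k(\lambda_k^2-d_k)=\Lambda-p$. As $\Lambda$ decreases to $p$, the shares $d_k$ approach $\lambda_k^2$ on average, however the covariances are aligned.

## 4 Conclusions

We have determined the risk of width-one HPS under covariate shift, from two tasks to order $p$ tasks, together with the exact signal condition. Near the threshold, the unweighted objective with unequal $\lambda_k$ remains open. So do wider networks, general model shift, and many tasks with fewer than $p$ samples each.

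## A Common estimates

We use the following standard facts (Vitale, 2000; Vershynin, 2018; Tropp, 2015).

- **(T1) Sudakov–Fernique.** If two Gaussian processes have equal means and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **(T2) Concentration.** The supremum of a Gaussian process with variances $O(p)$ is sub-Gaussian about its mean, at scale $\sqrt p$. The expected maximum of $N$ such suprema exceeds their largest mean by $O(\sqrt{p\log N})$.
- **(T3) Hanson–Wright.** For standardized noise, $|\varepsilon^\top B\varepsilon-\operatorname{Tr}B|\le C(\|B\|_F\sqrt x+\|B\|x)$ with probability at least $1-2e^{-x}$.
- **(T4) Matrix series.** For symmetric $p\times p$ matrices $B_k$ and independent standard Gaussians or signs $\gamma_k$, we have $\mathbb E\|\sum\gamma_kB_k\|\le(2\log(2p)\sum\|B_k\|^2)^{1/2}$.

We pass to subsequences freely. Thus $t$ is bounded or diverges, and $\Lambda/p$ converges in $[0,\infty]$.

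### A.1 The designs

Put $n=n_1$, and replace $X_k,\beta,\varepsilon_k$ by $X_k/\sqrt n$, $\sqrt n\beta/\sigma$, $\varepsilon_k/\sigma$. Let $H_k=X_k^\top X_k$, $M_k=\mathbb EH_k$ and $M_0=\Sigma_0$. Then $\lambda_k=\beta^\top M_k\beta$ and $d_k=c_k\operatorname{Tr}[M_kM(c)^{-1}]\asymp p/t$.

The claimed value of $\tan^2\Theta$ becomes $\operatorname{Tr}[M_0M(c)^{-1}]/\beta^\top M_0\beta$. Writing $\|x\|_M^2=x^\top Mx$, the quantity $n\sigma^{-2}\sum_{\mathcal K}L_k$ is the value at $(\hat u,\hat b)$ of
$$R=\sum_k\chi_k\|b_ku-\beta\|_{M_k}^2,\qquad\chi_k=\frac n{n_k}\mathbf 1\{k\in\mathcal K\}.$$
Its claimed values are of order $p$, so errors $o(p)$ are acceptable.

If $A,B\asymp tI$ and $\|M\|=O(1)$, the resolvent identity gives
$$|\operatorname{Tr}[M(A^{-1}-B^{-1})]|\le C\,\frac pt\cdot\frac{\|A-B\|_F}{t\sqrt p}.\tag{A.1}$$

**Lemma A.1.** *The following hold w.h.p.*

1. *$H_k\asymp I$ and $\beta^\top H_k\beta\simeq\lambda_k$.*
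2. *If $t\to\infty$, then $\max_{x\in[-1,1]^t}\|H(x)-M(x)\|_F=o(t\sqrt p)$. Also, $\operatorname{Tr}[H_kM(c)^{-1}]\simeq\operatorname{Tr}[M_kM(c)^{-1}]$ for any given deterministic $c_k\asymp1$.*
3. *If $\Lambda/p\to\infty$ and $c$ solves (3.1), then $\operatorname{Tr}[M_kH(\mathbf 1)^{-1}]\simeq\operatorname{Tr}[M_kM(c)^{-1}]$ for $0\le k\le t$.*

*Proof.* (1) Tikhomirov (2016) bounds the least singular value of an $N\times p$ matrix with i.i.d. uniformly anticoncentrated entries and $N\ge(1+\tau)p$. It is at least $\sqrt N/C$, except with probability $e^{-N/C}$. Unit variance and a bounded fourth moment give the anticoncentration, so $H_k\succeq I/C$ for all $k$.

For the upper bound, truncate the entries at $\sqrt n/\log p$. This changes some entry with probability $O(tp^{2-\varphi/2}\log^\varphi p)=o(1)$, and the truncated mean has norm $o(\sqrt n)$. By Latała (2005), an $n_k\times p$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n)$. Talagrand's convex concentration inequality bounds the probability of a further deviation $\sqrt n$ by $Ce^{-\log^2p/C}$.

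Finally, Rosenthal's inequality bounds the probability of a fixed relative deviation of $\beta^\top H_k\beta$ by $O(n^{-\varphi/4})=o(1/t)$.

(2) The matrices $E_k=H_k-M_k$ are independent and centered, and $\operatorname{Var}\operatorname{Tr}[E_kB]\le C\|B\|_F^2/n$. Hence $\mathbb E\|E_k\|_F^2=O(p)$, and $\mathbb E|\operatorname{Tr}[E_jE_k]|=O(1)$ for $j\ne k$. The squared maximum therefore has mean $O(tp)$. For the second claim, the relative variance is $O(p^{-2})$, so Chebyshev's inequality and a union bound suffice.

(3) If $t\to\infty$, then $c_k\to1$, and (2) and (A.1) apply.

For bounded $t$, we use the usual leave-one-out argument (cf. Wagner et al., 2012). Fix $\eta>0$ and put
$$G=(H(\mathbf 1)+\eta I)^{-1},\qquad 1/c_k'=1+\mathbb E\operatorname{Tr}[M_kG]/n_k,\qquad \bar G=(M(c')+\eta I)^{-1}.$$
For a row $x$, let $G_x$ be $G$ with that row removed. For $B\asymp I$, the Sherman–Morrison formula gives
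$$\operatorname{Tr}[B(G-\bar G)]=\sum_k\ \sum_{x\text{ row of }X_k}\Big(\frac{c_k'}{n_k}\operatorname{Tr}[M_kGB\bar G]-\frac{x^\top G_xB\bar Gx}{1+x^\top G_xx}\Big).$$
Each quadratic form is within $O_\eta(\sqrt p/n)$ of its conditional mean in $L^2$. Removing a row changes each trace by $O_\eta(1)$, so $\operatorname{Var}\operatorname{Tr}[M_kG]=O_\eta(n)$ by the Efron–Stein inequality. The sum is thus $O_\eta(\sqrt p)$ in $L^1$.

Let $\eta\to0$ slowly. By (1),
$$\operatorname{Tr}[BH(\mathbf 1)^{-1}]\simeq\operatorname{Tr}[B\bar G]\simeq\mathbb E\operatorname{Tr}[BG].$$
Hence $c_k'\asymp1$, and $c'$ solves (3.1) up to factors $1+o(1)$. Lemma 2.2 finishes the proof. ∎

### A.2 The objective

We now condition on designs satisfying Lemma A.1, and recompute $\lambda_k,\Lambda,\nu_k,w_k$ from $\lambda_k:=\beta^\top H_k\beta$. This changes $\lambda_k$ and $\nu_k$ by factors $1+o(1)$. If $\Lambda/p\to\infty$, we set $w_k=1$ instead. Put
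$$s=\sum_k\nu_k,\qquad\lambda=s/t\gtrsim1,\qquad m=\min(s,p).$$
Let $\beta_*$ be the positive multiple of $\beta$ with $\beta_*^\top H_k\beta_*=\nu_k$. Above the threshold, $\beta_*=\beta$. Define
$$\ell_k=\frac{H_k\beta}{\sqrt{\lambda_k}},\quad K_k=H_k-\ell_k\ell_k^\top,\quad\zeta_k=\frac{\varepsilon_k^\top X_k\beta}{\sqrt{\lambda_k}},\quad\xi_k=\sqrt{\lambda_k}+\zeta_k,\quad x_k=X_k^\top\varepsilon_k-\zeta_k\ell_k,$$
and $W=[x_1,\dots,x_t]$. Then $X_k^\top Y_k=\xi_k\ell_k+x_k$. For Gaussian noise, the variables $\zeta_k\sim N(0,1)$ and $x_k\sim N(0,K_k)$ are all independent.

We have $K_k\beta=0$. On $\beta^\perp$ we have $K_k\asymp I$, because $z^\top K_kz=\min_a\|z-a\beta\|_{H_k}^2$. Inverses of combinations of the $K_k$ are taken on $\beta^\perp$. By (A.1), replacing $H_k$ by $K_k$ changes the traces in Lemma A.1 by factors $1+o(1)$. Let $\mathcal M$ consist of $M_0$ and all $M_k,H_k,K_k$.

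Write $u=a\beta_*+z$ with $z\perp\beta$, and put $a_k=\ell_k^\top u$ and $\pi_k=\|z\|_{K_k}$. Minimizing (1.1) with the present weights means maximizing
$$F=\sum_kw_k\big[2b_k(\xi_ka_k+x_k^\top z)-b_k^2(a_k^2+\pi_k^2)\big].\tag{A.2}$$

**Lemma A.2.** *W.h.p., $\|W\|+\|\zeta\|=O(\sqrt p)$, $\|\hat u\hat b^\top-\beta\mathbf 1^\top\|_F^2=O(p)$, and $F(\hat u,\hat b)\ge\max F-o(m)$.*

*Proof.* A net argument shows that the matrix with columns $X_k^\top\varepsilon_k$ has norm $O(\sqrt p)$. This gives the first claim.

Let $E$ have columns $e_k=b_ku-\beta$. Its rank is at most two, even after changing the signs of columns. Hence $\sum_k|\varepsilon_k^\top X_ke_k|\le C\sqrt p\|E\|_F$. Moreover,
$$F(u,b)-F(\beta,\mathbf 1)=\sum_kw_k\big(2\varepsilon_k^\top X_ke_k-\|e_k\|_{H_k}^2\big).$$
So, for any weights of order one, a maximizer has $\|E\|_F^2=O(p)$. On this set, changing each weight by $o(m/p)$ changes the display by $o(m)$.

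If $\Lambda/p\to\infty$, the training weights are $1+O(1/\lambda)$, and $p/\lambda=o(m)$. Otherwise they are $w_k+o(1/\lambda)$, up to a common factor, and $p/\lambda\asymp m$. ∎

### A.3 Uniform control over the heads

Write $Wb=U_b^\top\varepsilon$, where $U_b$ is linear in $b$ and $U_b^\top U_b=K(b^2)$. Squares of vectors are taken entrywise. Define
$$z_b=K(b^2)^{-1}Wb,\qquad P_b=U_bK(b^2)^{-1}U_b^\top,\qquad J(b)=\varepsilon^\top P_b\varepsilon .$$
The matrix $P_b$ is a projection of rank $p-1$, and
$$2z^\top Wb-z^\top K(b^2)z=J(b)-\|z-z_b\|^2_{K(b^2)}.\tag{A.3}$$

**Lemma A.3.** *Let $b$ range over a set on which $\|b\|^2\asymp t$. Let $B_b$ have rank $O(p)$ and norm $O(1)$, with $\|B_b-B_{b'}\|\le C\|b-b'\|/\sqrt t$. Put $\Xi(b)=\varepsilon^\top B_b\varepsilon-\operatorname{Tr}B_b$. Fix $b_0$, $\rho=O(1)$, $x\ge1$ and a bounded vector $\ell$. With probability $1-Ce^{-x}$, whenever $\|b-b_0\|\le\rho\sqrt t$,*
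$$|\Xi(b)-\Xi(b_0)|\le C\rho\big(\sqrt{p(t+x)}+x\big),\qquad|\ell^\top z_b|\le C\big(\rho+\sqrt{x/t}\big).$$

*Proof.* The ball has a $2^{-j}\rho\sqrt t$-net of size $e^{Ctj}$. Apply (T3) to the links between consecutive nets, with $x+C'tj$ in place of $x$, and sum over $j$.

The second bound follows in the same way. As a linear form in $\varepsilon$, $\ell^\top z_b$ has a coefficient vector of norm $O(t^{-1/2})$ that is $O(1/t)$-Lipschitz in $b$. ∎

The lemma applies to $J(b)$ and to $t\,z_b^\top Mz_b$ for $M\in\mathcal M$. A union bound over centers gives one more consequence. Moving every $b$ to a $\rho\sqrt t$-net changes $\Xi$ by $O(\rho\log(1/\rho)\sqrt{pt})$, in mean and, if $t\to\infty$, w.h.p.

## B Strong signals and bounded numbers of tasks

### B.1 Proof of Theorem 3.1(a)

Here $w_k=1$, $\lambda\to\infty$ and $s\gg\sqrt{pt}$. Normalize $\|b\|^2=t$ and $b^\top\mathbf 1\ge0$. By (A.3),
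$$F-\|\xi\|^2=J(b)-\|z-z_b\|_{K(b^2)}^2-\sum_k(\xi_k-b_ka_k)^2.\tag{B.1}$$
Project the rows of $\hat u\hat b^\top-\beta\mathbf 1^\top$ onto $\hat b^\perp$. Lemma A.2 then gives $\|\hat b-\mathbf 1\|\le\rho\sqrt t$ with $\rho^2=Cm/s$.

We have $\rho\sqrt{pt}=o(m)$ and $t\rho^2+\log t=o(m)$. So Lemma A.3 gives, uniformly on this ball and for $M\in\mathcal M$,
$$J(b)=J(\mathbf 1)+o(m),\qquad(\beta^\top Mz_b)^2=o(\lambda m/t).\tag{B.2}$$

Consider the trial point with $ab_k=\xi_k/\sqrt{\lambda_k}$ and $z=z_b$. It lies in the ball because $\|\zeta\|^2=O(p)$, and there (B.1) equals $J(\mathbf 1)-o(m)$. By Lemma A.2, both subtracted terms in (B.1) are therefore $o(m)$ at the estimator. Together with (B.2), this gives
$$\|z-z_b\|^2=o(m/t),\qquad(\beta^\top Mz)^2=o(\lambda m/t),\qquad\sum_k\big(\sqrt{\lambda_k}(ab_k-1)-\zeta_k\big)^2=o(m).$$
Since $\|\zeta\|^2=O_P(t)=o_P(s)$, we obtain $a\to1$ and $\|b-\mathbf 1\|^2=o(t)$. The bound on $\|W\|$ then gives $\|z-z_{\mathbf 1}\|^2=o(p/t)$. By (T3) and Lemma A.1(3),
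$$z^\top M_kz\simeq\operatorname{Tr}[M_kM(c)^{-1}],\qquad0\le k\le t .$$
The angle formula follows. Expanding $b_ku-\beta=(ab_k-1)\beta+b_kz$ gives
$$R=\sum_k\chi_k\big(\zeta_k^2+z^\top M_kz\big)+o(p)=\sum_k\chi_k(1+d_k/c_k)+o(p).$$
This agrees with (3.2), because $c_k\simeq1-d_k/n_k$ and $\lambda_k\to\infty$. Only sub-Gaussianity of the noise was used. ∎

### B.2 Proof of Proposition 3.3

Take $k=1$ and $\|b\|=1$. Let $\Pi_b$ project onto the column space of the stacked matrices $b_jX_j$. Then $\hat b$ maximizes $\|\Pi_bY\|^2$. Let $\Pi$ be this projection for $b=(1,0,\dots,0)$.

Fix a large constant $L$, and let $\mathbb P'$ give the noise the law $N(0,I+Lp^{-1/2}\Pi)$. The likelihood ratio has second moment $(1-L^2/p)^{-p/2}\le e^{L^2}$. Hence every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\ge e^{-L^2}\mathbb P'(\mathcal E)^2$.

The stacked signal has squared norm $O(\sqrt p)$. The chaining in Lemma A.3 shows that, with $\mathbb P'$-probability at least $3/4$,
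$$\sup_b\big|\|\Pi_bY\|^2-p-Lp^{-1/2}\operatorname{Tr}[\Pi\Pi_b]\big|\le C\sqrt p,$$
where $C$ does not depend on $L$ for large $p$. Also,
$$p-\operatorname{Tr}[\Pi\Pi_b]=\sum_{j\ne1}b_j^2\operatorname{Tr}[H_jH(b^2)^{-1}]\asymp p(1-b_1^2).$$
On this event $1-\hat b_1^2=O(1/L)$. So $\hat\beta_1=\hat b_1H(\hat b^2)^{-1}\sum_j\hat b_jX_j^\top Y_j$ is within $O(\sqrt{p/L})$ of the least squares estimator of task one.

In the original units, that estimator has risk $(1+o_P(1))\sigma^2p/(n_1-p)$, by Yang et al. (2021, Lemma 2.5) and (T3). The likelihood ratio bound transfers this statement to $\mathbb P'$. For large $L$, the event in the proposition thus has $\mathbb P'$-probability at least $1/2$, and $\mathbb P$-probability at least $e^{-L^2}/4$. ∎

## C Proofs of Theorems 3.1(b) and 3.2

It remains to treat $t\to\infty$ and $\Lambda=O(p)$. Here
$$\lambda\asymp\sqrt{p/t},\qquad m\asymp s\asymp\sqrt{pt}\gg\sqrt p .$$
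Put $v_k=w_kb_k$ and $r_k=(\pi_k,\sqrt{1+\nu_k}\,a_k)\in\mathbb R^2$. Then (A.2) becomes
$$F=2z^\top Wv-z^\top K(v^2)z+\sum_k\big(2\xi_kv_ka_k-v_k^2|r_k|^2/\nu_k\big).\tag{C.1}$$

Above the threshold, we now let $c$ solve
$$\lambda_k^2/c_k=\lambda_k(1+\lambda_k)+\delta_k,\qquad\delta_k=\operatorname{Tr}[K_kG],\qquad G=K(c)^{-1}.\tag{C.2}$$
By Lemma A.1(2), the solution of (3.1) satisfies (C.2) up to factors $1+o(1)$. By Lemma 2.2 the two solutions agree asymptotically, and $c_k\delta_k\simeq d_k$.

Normalize $\|v\|^2=t$. Call a point $(u,v)$ *$\eta$-good* if it satisfies the relevant conclusion, (3.2) or (3.3), with errors $\eta$ in place of $o(1)$, and if also
$$\max_ka_k^2\le\big(C_0(\Lambda/p-1)_++\eta\big)\lambda.\tag{C.3}$$
The constant $C_0$ depends only on Assumption 2.1 and an upper bound for $\Lambda/p$.

By Lemma A.2, the theorems follow from two claims.

- **(U)** For each $\eta>0$ there is $\eta'>0$ such that, w.h.p., every point with $F\ge p+s-\eta's$ is $\eta$-good.
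- **(L)** $\max F\ge p+s-o_P(s)$.

### C.1 A criterion for good points

Let $\gamma_1,\dots,\gamma_t$ be new independent standard Gaussians, and put $g_k=(\gamma_k,\xi_k/\sqrt{1+\nu_k})$. For $r\in\mathbb R^2$, define
$$\phi_k(r)=\nu_k\langle g_k,r\rangle/|r|^2,\qquad T_k(r)=\nu_k\langle g_k,r\rangle^2/|r|^2 .$$
Then $\mathbb ET_k(r)\le\nu_k$ for every $r$. This is the reason for the weights (2.1). Completing the square gives
$$2v_k\langle g_k,r\rangle-v_k^2|r|^2/\nu_k=T_k(r)-\frac{|r|^2}{\nu_k}\big(v_k-\phi_k(r)\big)^2.\tag{C.4}$$
Where the first coordinate of $r$ is at least $\lambda/C$, the Lipschitz constants of $\phi_k$ and $T_k$ are $O(|g_k|/\lambda)$ and $O(|g_k|^2)$, respectively.

**Lemma C.1.** *Fix a deterministic $\bar K\asymp tI$ on $\beta^\perp$, and put*
$$\bar\delta_k=\operatorname{Tr}[K_k\bar K^{-1}],\qquad\bar v_k(a)=\phi_k\Big(\sqrt{\bar\delta_k},\ a\sqrt{\nu_k(1+\nu_k)}\Big).$$
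*W.h.p., every point that satisfies the following conditions, at given rates, is $o(1)$-good:*

1. *$\|K(v^2)-\bar K\|_F=o(t\sqrt p)$;*
2. *$\|v-\bar v(a)\|^2=o(t)$;*
3. *$z^\top Mz\simeq\operatorname{Tr}[M\bar K^{-1}]$ and $\beta_*^\top Mz=o(\lambda)$, uniformly for $M\in\mathcal M$.*

*Proof.* We have $|\bar v_k(a)|\le C|g_k|/(1+|a|)$. So condition 2 and $\|v\|^2=t$ force $a=O(1)$.

For fixed bounded $a$, put $\bar c_k=\mathbb E\bar v_k(a)^2$. Then
$$1\asymp\bar c_k\le\frac{\nu_k^2}{\bar\delta_k+a^2\nu_k(1+\nu_k)}.\tag{C.5}$$
Above the threshold, equality holds and $\mathbb E\bar v_k(a)=a\bar c_k$.

The variables $\bar v_k(a)$ are independent, have bounded moments, and are $O(|g_k|)$-Lipschitz in $a$. Variance bounds on a grid therefore give laws of large numbers that are uniform in bounded $a$. In particular, $\|K(\bar v^2)-K(\bar c)\|_F=o(t\sqrt p)$. Conditions 1 and 2 and (A.1) now give
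$$\operatorname{Tr}[M\bar K^{-1}]\simeq\operatorname{Tr}[MK(\bar c)^{-1}]\quad(M\in\mathcal M),\qquad\sum_k\bar c_k\bar\delta_k\simeq p .$$
Clearing denominators in (C.5) and summing, we get
$$p+a^2\sum_k\bar c_k\nu_k(1+\nu_k)\le\max(\Lambda,p)+o(p),$$
with equality up to $o(p)$ above the threshold. With condition 3, this proves (C.3).

By Lemma A.1(2), $\sum_k|\operatorname{Tr}[M_k\bar K^{-1}]-\bar\delta_k|=o(p)$. Hence
$$\sum_k\chi_kb_k^2\,z^\top M_kz=\sum_k\chi_k\bar c_k\bar\delta_k/w_k^2+o(p).$$

In the setting of Theorem 3.2, we have $a=o(1)$ and $\bar c_k\bar\delta_k\simeq\nu_k^2$. Thus $R=\sum_k\chi_k(\lambda_k+(1+\nu_k)^2)+o(p)$. Moreover, $\beta_*^\top M_0u=o(\lambda)$ and $\|u\|\asymp\lambda$, so $\cos^2\Theta=o(1/\lambda)$.

Above the threshold, we have $|a|\asymp1$. By (C.5), the vector $a^2\bar c$ satisfies (C.2) up to factors $1+o(1)$. Lemma 2.2 gives $a^2\bar c_k\simeq c_k$. Therefore $z^\top M_0z/a^2\simeq\operatorname{Tr}[M_0G]$, which proves the angle formula. Also,
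$$R=\sum_k\chi_k\Big[\lambda_k\Big(1-\frac{2c_k}{w_k}+\frac{c_k}{w_k^2}\Big)+\frac{c_k\delta_k}{w_k^2}\Big]+o(p).$$
By (C.2), $c_k/w_k=1-c_k\delta_k/\lambda_k^2$. The bracket therefore equals $1+c_k\delta_k(1+3/\lambda_k)$. Since $d_k=o(n_k)$, this is (3.2). ∎

### C.2 Proof of (U) when $t>p^{2/3}$

**Step 1: Localization.** By Lemma A.2, w.h.p.,
$$F\le C\sqrt{pt}\,\|u\|-t\|u\|^2/C,\qquad F\le C\sqrt{pt}\,\|z\|+\sum_kw_k\xi_k^2 .$$
The last sum is at most $s+o_P(s)$. For small $\eta'$, we may therefore restrict to $\lambda/C\le\|z\|\le\|u\|\le C\lambda$.

**Step 2: Cells.** Put $\epsilon=p^{-1/4}$. Sample $O(\epsilon^{-2}\log p)$ indices independently, with probabilities $v_k^2/t$. By symmetrization and (T4), the average of the sampled $K_k$ is within $\epsilon$ of $K(v^2)/t$ in operator norm, with positive probability.

So the vectors $v$ fall into $N$ deterministic cells, with $\log N=O(\sqrt p\log^2p)$. Each cell has a matrix $\bar K$ such that
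$$\bar K-2\epsilon tI\preceq K(v^2)\preceq\bar K .$$
Both $\epsilon p$ and $\sqrt{p\log N}$ are $o(s)$.

**Step 3: Comparison.** For two points of one cell,
$$\begin{aligned}\mathbb E(z^\top Wv-z'^\top Wv')^2&=\sum_k(v_k\pi_k-v_k'\pi_k')^2+2\sum_kv_kv_k'(\pi_k\pi_k'-z^\top K_kz')\\&\le\sum_k(v_k\pi_k-v_k'\pi_k')^2+\|z-z'\|_{\bar K}^2 .\end{aligned}$$
Here we used $0\le2(\pi_k\pi_k'-z^\top K_kz')\le\|z-z'\|^2_{K_k}$ and $2v_kv_k'\le v_k^2+v_k'^2$.

Let $h$ be a new standard Gaussian vector in $\beta^\perp$. Define $\tilde F$ by replacing $z^\top Wv$ in (C.1) with
$$h^\top\bar K^{1/2}z+\sum_k\gamma_kv_k\pi_k .$$
By (T1), $\mathbb E\sup F\le\mathbb E\sup\tilde F$ on every deterministic subset of the cell.

**Step 4: Solving the comparison problem.** On the localized set,
$$|T_k(r_k)-T_k(r_k')|\le C|g_k|^2\big(\lambda^{-1}|z^\top K_kz-z'^\top K_kz'|+\sqrt\lambda\,|\ell_k^\top(u-u')|\big).$$
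Symmetrize with Gaussian multipliers and apply (T1) conditionally on the $g_k$. With new standard Gaussians $\gamma_k'$, this gives
$$\mathbb E\sup_u\sum_k(T_k-\mathbb ET_k)\le C\lambda\,\mathbb E\Big\|\sum_k\gamma_k'|g_k|^2K_k\Big\|+C\lambda^{3/2}\,\mathbb E\Big\|\sum_k\gamma_k'|g_k|^2\ell_k\Big\|.$$
By (T4), the right side is $O(\lambda\sqrt{t\log p}+\lambda^{3/2}\sqrt t)=o(s)$.

Now use (C.4), $\mathbb ET_k\le\nu_k$ and $\|h\|^2=p+O_P(\sqrt p)$. Uniformly on the cell,
$$\tilde F\le p+s-\|z-\bar K^{-1/2}h\|_{\bar K}^2-\frac\lambda C\sum_k\big(v_k-\phi_k(r_k)\big)^2+o_P(s).\tag{C.6}$$

Suppose that a point has $\tilde F\ge p+s-o(s)$. Then $\|z-\bar K^{-1/2}h\|^2=o(\lambda)$. With (T3) and the Gaussian tail bound, this gives condition 3 of Lemma C.1. Hence $r_k$ is within $o(\lambda)$ of the argument defining $\bar v_k(a)$, and (C.6) gives condition 2. Condition 1 holds throughout the cell. So the point is $o(1)$-good.

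**Step 5: Union over cells.** Step 4 holds along every deterministic sequence of cells. Given $\eta$, there is therefore $\eta'>0$ with the following property. For large $p$ and every cell, the supremum of $\tilde F$ over points that are not $\eta$-good has median at most $p+s-3\eta's$. Otherwise a diagonal choice of cells would contradict Step 4.

By (T2) and Step 3, the supremum of $F$ over all such points has mean at most $p+s-3\eta's+O(\sqrt{p\log N})$. Its fluctuations are $O(\sqrt p)$. This proves (U).

### C.3 Proof of (U) when $t\le p^{2/3}$

The loss $\epsilon p$ above may now be too large, so we first optimize over $z$. Note that $\lambda\to\infty$ and $t=o(s)$.

**Step 1: Reduction.** Apply Lemma A.3 and (T3) with $x=t$. W.h.p., uniformly in $v$ and $M\in\mathcal M$,
$$J(v)=p+O(s),\qquad z_v^\top Mz_v\simeq\operatorname{Tr}[MK(v^2)^{-1}],\qquad\beta_*^\top Mz_v=O(\sqrt\lambda).\tag{C.7}$$
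Put $\tilde z=z-z_v$ and $\tilde u=a\beta_*+\tilde z$. By (A.3) and (C.1), $F\ge p$ forces $t\|\tilde z\|^2+\sum_kv_k^2a_k^2=O(s)$. Hence $\|\tilde u\|=O(\sqrt\lambda)$.

On this set, (C.7) gives $F=F_1+o(s)$, where
$$F_1=J(v)-\|\tilde z\|^2_{K(v^2)}+\sum_k\big(2\xi_kv_k\ell_k^\top\tilde u-v_k^2|\tilde r_k|^2/\nu_k\big),$$
$$\tilde r_k=\Big(\sqrt{\operatorname{Tr}[K_kK(v^2)^{-1}]},\ \sqrt{1+\nu_k}\,\ell_k^\top\tilde u\Big).$$
In the definition of goodness, we may likewise replace $z^\top Mz$ by $\operatorname{Tr}[MK(v^2)^{-1}]$ and $\beta_*^\top Mz$ by $\beta_*^\top M\tilde z$. Goodness then becomes a deterministic property of $(\tilde u,v)$. Lemma C.1 still applies, since its proof uses $z$ only through these numbers.

By the Gaussian Poincaré inequality, the supremum of $F_1$ over any deterministic subset has variance $O(p)$. It suffices to bound its mean over the points that are not good.

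**Step 2: Gaussian replacement.** Let $\mathcal N(v)$ be the Gaussian process with the same mean and covariance as $J(v)$. We claim that, for any deterministic drift $\mu$,
$$\mathbb E\sup_v(J+\mu)=\mathbb E\sup_v(\mathcal N+\mu)+o(s),$$
uniformly in $\mu$.

Move $v$ to a $\rho\sqrt t$-net, giving each net point the largest drift of the points moved to it. For either process this costs $O(\rho\log(1/\rho)s)$, by chaining. On the net, use the log-sum-exp approximation of the maximum at inverse temperature $\vartheta$. Its error is $O_\rho(t/\vartheta)$, and the absolute values of its second derivatives sum to at most $2\vartheta$.

For smooth $\Phi$, Gaussian integration by parts gives
$$\mathbb E[(J(v)-\mathbb EJ(v))\Phi(J)]=\sum_{v'}\mathbb E[2\varepsilon^\top P_vP_{v'}\varepsilon\ \partial_{v'}\Phi(J)].$$
For $\mathcal N$, the same identity holds with $2\operatorname{Tr}[P_vP_{v'}]$. Interpolating between the two centered processes, with coefficients $\sqrt x$ and $\sqrt{1-x}$, therefore costs at most
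$$2\vartheta\,\mathbb E\max_{v,v'}\big|\varepsilon^\top P_vP_{v'}\varepsilon-\operatorname{Tr}[P_vP_{v'}]\big|=O_\rho(\vartheta s),$$
by (T3). Taking $\vartheta=(t/p)^{1/4}$ and then $\rho\to0$ proves the claim. Since $\xi$ is independent of $J$, we may replace $J$ by $\mathcal N$ in $F_1$.

**Step 3: Comparison.** Sample $\lceil\sqrt t\rceil$ indices as in Section C.2. A variance bound gives cells with $\log N=o(t)$, on each of which $\|K(v^2)-\bar K\|_F=o(t\sqrt p)$.

Since $(I-P_v)U_v=0$, two points of one cell satisfy
$$\begin{aligned}\operatorname{Var}(\mathcal N(v)-\mathcal N(v'))&=2\|P_v-P_{v'}\|_F^2=4\|(I-P_v)U_{v'-v}K(v'^2)^{-1/2}\|_F^2\\&\le(4+o(1))\sum_k\bar\delta_k(v_k-v_k')^2 .\end{aligned}$$
By (T1), we may replace $\mathcal N(v)$ by $p+2\sum_k\gamma_kv_k\bar\delta_k^{1/2}$, at cost $o(s)$. We may also replace the first coordinate of $\tilde r_k$ by $\bar\delta_k^{1/2}$.

Because $\|\tilde u\|=O(\sqrt\lambda)$, the symmetrization bound of Section C.2 is now $O(\lambda\sqrt t)=o(s)$. By (C.4), the resulting process is at most
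$$p+s-\|\tilde z\|^2_{K(v^2)}-\frac\lambda C\sum_k\big(v_k-\phi_k(\tilde r_k)\big)^2+o_P(s).$$
A value of at least $p+s-o(s)$ forces $\|\tilde z\|^2=o(\lambda)$ and then $\|v-\bar v(a)\|^2=o(t)$. So Lemma C.1 applies. Since $\sqrt{p\log N}=o(s)$, Step 5 of Section C.2 completes the proof of (U).

### C.4 Proof of (L) above the threshold

The variable $\sqrt{\max F}$ is a supremum of norms of projections of $(\sqrt{w_k}Y_k)_k$. It is therefore a 1-Lipschitz function of the noise. The Poincaré inequality gives
$$\operatorname{Var}(\max F)\le4\,\mathbb E\max F=O(p)=o(s^2).$$
It thus suffices to find a trial point whose value is nearly $p+s$, either in mean or with probability bounded below.

**The construction.** Put
$$\kappa_k=c_k/\lambda_k,\qquad v_k^0=\kappa_k\sqrt{\lambda_k}\,\xi_k,\qquad f_k=v_k^0Gx_k,\qquad A_k=\kappa_kG(x_kx_k^\top-K_k),$$
and define
$$y^j=\sum_{k_1,\dots,k_j\ \mathrm{distinct}}A_{k_1}\cdots A_{k_{j-1}}f_{k_j}.$$
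A subscript $(k)$ means that task $k$ is omitted from the sum. Define recursively
$$c_k^0=\mathbb E(v_k^0)^2,\qquad C_j=GK(c^{j-1})G,\qquad c_k^j=\kappa_k^2\operatorname{Tr}[K_kC_j].$$
The map $\mathcal L:c^{j-1}\mapsto c^j$ is linear and positive, and (C.2) says that $c=c^0+\mathcal Lc$. Since $c_k^0\asymp1$, we have $\mathcal Lc\le\theta c$ for a constant $\theta<1$. Hence, for every depth $D$,
$$(1-\theta^D)c\le\tilde c:=\sum_{j=0}^{D-1}c^j\le c,\qquad\sum_{j=1}^DC_j=GK(\tilde c)G.\tag{C.8}$$

**Lemma C.2.** *For fixed $i,j$ and deterministic $B$ with $\|B\|\le1$,*
$$\big\|y^{i\top}By^j-\mathbf 1_{i=j}\operatorname{Tr}[BC_j]\big\|_{L^2}=O(\lambda^2/\sqrt t).$$
*The same holds with one or two tasks omitted. The part of $y^{i\top}By^j$ in which the two first indices differ has mean $O(\lambda^2/\sqrt p)$.*

*Proof.* A term of $y^{i\top}By^j$ is a chain of $N=i+j$ slots, each labeled by a task. Each end slot contains one Gaussian vector $x_k$, and each other slot contains two. The slots are joined by $N-1$ edges. The middle edge carries $GBG$ and the others carry $G$. These matrices and the factors $\kappa_k$ of the interior slots contribute $O(t^{-N}\lambda^{2-N})$. The factors $v_k^0$ are independent of the $x_k$ and have bounded moments.

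Expand the $q$-th moment, for $q=1,2$, by Wick's formula. The centering of $A_k$ removes pairings within a slot. So each label occurs in at least two slots, and the number $V$ of distinct labels is at most $qN/2$.

A pairing joins the edges into cycles, each contributing a factor $O(p)$. Labels on one side of a middle edge are distinct, so only a middle edge can form a cycle of length one. The number $Z$ of cycles is therefore at most $q+q(N-2)/2=qN/2$. Using $\lambda^2\asymp p/t$ and summing over labels, each pattern contributes
$$O\big(\lambda^{2q}\,t^{V-qN/2}\,p^{Z-qN/2}\big).$$
This is $O(\lambda^{2q}/t)$ unless $V=Z=qN/2$.

In that extremal case, each label occurs exactly twice, each middle edge is a cycle, and all other cycles have length two. The two slots next to a middle edge then share a label, and their remaining vectors must be paired together. This forces the next two slots to share a label, and so on. Thus $i=j$, and each chain is paired with itself by reflection.

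By the recursion for $C_j$, these patterns sum to $\operatorname{Tr}[BC_j]^q$, up to $O(\lambda^{2q}/t)$ from terms with repeated labels. Omitting one or two tasks causes an error of the same order. The two moment estimates give the $L^2$ bound.

If $q=1$ and the first indices differ, there is no cycle of length one. Then $Z\le(N-1)/2$, which gives the last claim. ∎

Fix $D$ and put $\epsilon=\theta^{D-1}$. Below, constants multiplying powers of $\epsilon$ do not depend on $D$. Set
$$y=\sum_{j=1}^Dy^j,\qquad y'=\sum_{j=1}^{D-1}y^j,\qquad v_k=v_k^0+\kappa_kx_k^\top y'_{(k)} .$$
We no longer normalize $v$. With $\psi_k=f_k+A_ky'_{(k)}$ and $\omega_k=\kappa_kK_ky'_{(k)}$, we have exactly
$$v_kx_k=G^{-1}\psi_k+\omega_k,\qquad\sum_k\psi_k=y.\tag{C.9}$$
Lemma C.2 gives
$$\mathbb Ev_k^2=\tilde c_k+O(t^{-1/2}),\qquad \mathbb Ev_k^4+\mathbb E\|\omega_k\|^2=O(1),\qquad \mathbb E\|y\|^2=O(\lambda^2).$$
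Terms of $y^j$ that use different sets of tasks are orthogonal. Therefore
$$\sum_k\mathbb E\|y^j-y^j_{(k)}\|^2=j\,\mathbb E\|y^j\|^2=O(\lambda^2).\tag{C.10}$$

Put $\Omega=\sum_k\kappa_k\delta_k$ and $S=\sum_k(2\sqrt{\lambda_k}\xi_kv_k-\lambda_kv_k^2/c_k)$. We claim that
$$\mathbb E\,y^\top\sum_k\omega_k=\Omega+O(\epsilon s),\qquad\mathbb ES=s-2\Omega+O(\epsilon s).\tag{C.11}$$
For the first identity, (C.10) lets us replace $y'_{(k)}$ by $y'$ at cost $O(\lambda\sqrt t)=o(s)$. Lemma C.2 and (C.8) then apply. For the second, (C.2) gives $\sqrt{\lambda_k}\,\mathbb E\xi_kv_k=c_k(1+\lambda_k)=\lambda_k-\kappa_k\delta_k$.

**The case $t>p^{2/3}$.** Take $u=\beta+z$ with $z=K(\tilde c)^{-1}G^{-1}y$, so that $\|z-y\|\le C\epsilon\|y\|$. For bounded $B$, Lemma C.2 and (C.8) give
$$z^\top Bz=\operatorname{Tr}[BK(\tilde c)^{-1}]+O_{L^2}(\lambda^2/\sqrt t).$$
Hence both $z^\top G^{-1}y=z^\top K(\tilde c)z$ and $z^\top K(v^2)z$ have mean $p+O(p/\sqrt t)=p+o(s)$.

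The same estimate gives $\pi_k^2=\delta_k+O(\epsilon\lambda^2)$ and $(\ell_k^\top z)^2=o(\lambda)$ in $L^2$. So the last sum in (C.1) has mean $\mathbb ES+O(\epsilon s)$. By (C.9) and (C.11),
$$\mathbb EF=2(p+\Omega)-p+(s-2\Omega)+O(\epsilon s)=p+s+O(\epsilon s).$$

**The case $t\le p^{2/3}$.** Take $u=\beta+z_v$. We first check that, w.h.p.,
$$\|K(v^2)-K(c)\|_F=O(\epsilon t\sqrt p).\tag{C.12}$$
For $j\ne k$, omit task $j$ from $v_k$ and task $k$ from $v_j$. By (C.10), the changes are $O(t^{-1/2})$ in $L^2$, on average over pairs. The new variables are independent given the other tasks, and their conditional second moments concentrate by Lemma C.2. All moments are bounded, by Gaussian hypercontractivity. Thus $\sum_{j,k}|\operatorname{Cov}(v_j^2,v_k^2)|=o(t^2)$, which proves (C.12).

Taking traces shows that $\|v\|^2\asymp t$ for small $\epsilon$. By (C.7) and (C.12), $F=J(v)+S+O(\epsilon s)$ w.h.p.

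Let $\Gamma=W^\top GW-\operatorname{diag}(\delta_k)$. For deterministic $v$ satisfying (C.12), $J(v)-(p-1)-v^\top\Gamma v$ is a centered quadratic form with matrix $U_v(K(v^2)^{-1}-G)U_v^\top$. This matrix has operator norm $O(1)$ and Frobenius norm $O(\epsilon\sqrt p)$. Apply (T3) on an $\epsilon\sqrt t$-net, and then Lemma A.3. W.h.p. the form is $O(\sqrt\epsilon\,s)$, uniformly over such $v$. At our trial point, therefore,
$$F=p+v^\top\Gamma v+S+O(\sqrt\epsilon\,s)\qquad\text{w.h.p.}$$

The diagonal of $\Gamma$ contributes $O(\sqrt p)$ to $\mathbb Ev^\top\Gamma v$. By (C.9), the off-diagonal part equals
$$\sum_{j\ne k}\big(\psi_j^\top G^{-1}\psi_k+2\psi_j^\top\omega_k+\omega_j^\top G\omega_k\big).$$
The first sum has mean $O(\sqrt p)$, by the last claim of Lemma C.2. The third has mean $O(t)$. Since $\|\psi_k\|_{L^2}=O(\sqrt p/t)$, (C.11) shows that the second has mean $2\Omega+O(\epsilon s)$.

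So $v^\top\Gamma v+S$ has mean $s+O(\epsilon s)$. Its $L^2$ norm is $O(s)$, because $\|\Gamma\|/\lambda$ has bounded moments by Lemma A.3 and (T3). By Cantelli's inequality, $F\ge p+s-O(\sqrt\epsilon\,s)$ with probability bounded below.

In both cases, letting $D\to\infty$ after $p\to\infty$ proves (L). This completes the proof of Theorem 3.1. ∎

### C.5 Proof of (L) at and below the threshold

Fix a small $\epsilon>0$. Keep the designs and the noise, and replace $\beta$ by $\sqrt{1+\epsilon}\,\beta_*$. The new signal-to-noise ratios $\lambda_k'=(1+\epsilon)\nu_k$ are above the threshold. Let $F'$ be the corresponding objective (C.1).

By Section C.4, its maximizer $(u,v)$ has $F'\ge p+s-o_P(s)$. Normalize $\|v\|^2=t$. Then $\|u\|=O(\lambda)$, and (U) with (C.3) gives $\max_ka_k^2=O(\epsilon\lambda)$. At this point,
$$F'-F=2\sum_k\big(\sqrt{\lambda_k'}-\sqrt{\lambda_k}\big)v_ka_k+\sum_k\Big(\frac1{\nu_k}-\frac1{\lambda_k'}\Big)v_k^2\,u^\top H_ku=O(\sqrt\epsilon\,s).$$
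The constant does not depend on $\epsilon$. Letting $\epsilon\to0$ proves (L), and hence Theorem 3.2. ∎
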